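# Sharp Approximation Thresholds for Orthogonal NMF, Nonnegative PCA and NMF

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Nonnegative Matrix Factorization (ONMF) and Nonnegative PCA (NNPCA) seek $k$ nonnegative components with disjoint supports that capture as much of the energy of a data matrix as possible. Subspace exploration solves both up to an additive error, in time exponential in $k$. We determine what fraction of the optimum can be captured in polynomial time, assuming the Small-Set Expansion Hypothesis.

For NNPCA we find the exact threshold for every $k$. It is $1/2,\ 1/2,\ 0.4711\ldots$ for $k=1,2,3$, and asymptotically $2\ln k/k$. For ONMF the threshold is $(2e+o(1))\ln k/k$, and for NMF without orthogonality it is $(e^2+o(1))\ln^2k/k$. The algorithms are polynomial in $k$, while the hardness results hold for each fixed $k$. The main tool is a reduction whose negative instances satisfy the sharp Gaussian hypercontractive inequality up to an arbitrarily small error.

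## 1 Introduction

**Orthogonal NMF** Let $\mathbf M$ be a nonnegative $m\times n$ matrix. A factorization $\mathbf W\mathbf H^\top$ *captures the energy* $\|\mathbf M\|_F^2-\|\mathbf M-\mathbf W\mathbf H^\top\|_F^2$. Write $\mathcal N_k$ for the largest energy captured by nonnegative factors with $k$ columns. ONMF also requires the first factor to lie in
$$\mathcal W_k=\{\mathbf W\in\mathbb R^{m\times k}:\mathbf W\ge\mathbf 0,\ \mathbf W^\top\mathbf W=\mathbf I_k\}.$$
The best second factor is then $\mathbf M^\top\mathbf W$, so the optimal energy is
$$\mathcal V_k=\max_{\mathbf W\in\mathcal W_k}\|\mathbf M^\top\mathbf W\|_F^2.\tag{1}$$

**Nonnegative PCA** When $\mathbf M$ may have negative entries, (1) is the NNPCA problem. All these optima are at most $\Lambda_k=\sigma_1^2+\dots+\sigma_k^2$, where $\sigma_i$ is the $i$th singular value of $\mathbf M$.

Asteris, Papailiopoulos and Dimakis [1] reach the value $(1-\epsilon)\mathcal V_k-k\sigma_{d+1}^2$ by searching a rank-$d$ sketch in time exponential in $dk$. This gives additive error $\epsilon\|\mathbf M\|_F^2$ for ONMF. Both guarantees can be vacuous when the spectrum decays slowly. Their work leaves open whether the additive term is necessary, and what can be achieved without an exponential search.

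**Our Contributions** We answer both questions. Say that distinguishing two cases is *SSE-hard* if, under the Small-Set Expansion Hypothesis (Section 3), a polynomial-time reduction maps satisfiable formulas to the first case and unsatisfiable ones to the second. All algorithms below are randomized and run in time polynomial in $m$, $n$ and the number of components. The $o(1)$ terms are uniform in $\mathbf M$.

For a standard Gaussian $\mathbf g\in\mathbb R^k$ and $x_+=\max(x,0)$, define
$$\gamma_k=\max_{|\mathbf z_1|=\dots=|\mathbf z_k|=1}\mathbb E\max_j\langle\mathbf z_j,\mathbf g\rangle_+^2.\tag{2}$$
Mulgund [2, Theorem 1.1] proved that for $k\ge2$ the vertices of a centered regular simplex make $\max_j\langle\mathbf z_j,\mathbf g\rangle$ stochastically largest. We use this only to identify the maximizer in (2). It gives $\gamma_2=1$ and $\gamma_3=1+3\sqrt3/(4\pi)$. Also $\gamma_1=1/2$ and $\gamma_k=(2+o(1))\ln k$.

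**Theorem 1.** (NNPCA) *For every real $\mathbf M$ and $k\le m$, Algorithm 1 has expected value at least $(\gamma_k/k)\Lambda_k$. For every fixed $k\ge1$ and $\epsilon>0$, it is SSE-hard to distinguish $\mathcal V_k\ge k-\epsilon$ from $\mathcal V_k\le\gamma_k+\epsilon$.*

The approximation threshold of NNPCA is therefore exactly $\gamma_k/k$. For nonnegative data we also allow $K\ge k$ components to compete with the best $k$.

**Theorem 2.** (ONMF) *Consider nonnegative inputs with $\sigma_1=1$, and fix $\rho\in(0,1)$.*

*(a) If $k\to\infty$, $k\le K\le m$ and $\ln K=o(k)$, Algorithm 2 returns $\mathbf W\in\mathcal W_K$ of expected value at least $(2e-o(1))\frac{\ln K}{k}\Lambda_k$.*

*(b) If $\Lambda_k\ge\rho k$ and $K=k\le m$, it achieves expected value at least $k^{2\rho/(1+\rho)-o(1)}$.*

*(c) For all fixed $k,K$ and $\epsilon>0$, it is SSE-hard to distinguish $\mathcal V_k\ge\rho k$ from $\mathcal V_K\le K^{2\rho/(1+\rho)}+\epsilon$.*

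Taking $\rho=1/(2\ln K)$ in (c) shows that the ratio $2e\ln K/k$ is hard for every $K\ge2$. This matches (a). Nonnegativity of the data thus improves the threshold by a factor tending to $e$.

Taking $\rho$ close to $1$ gives a gap of nearly $k\sigma_1^2$. So for any $c<1-\epsilon$ and all large $k$, the term $k\sigma_{d+1}^2$ of [1] cannot be replaced by $ck\sigma_{d+1}^2$ in polynomial time. This holds for every constant $d$, even on nonnegative inputs.

**Theorem 3.** (NMF) *Consider nonnegative inputs with $\sigma_1=1$, and fix $s\in(0,1)$.*

*(a) As $k\to\infty$, Algorithm 3 captures expected energy at least $(e^2-o(1))\frac{\ln^2k}{k}\Lambda_k$.*

*(b) If $\Lambda_k\ge s^2k$, it captures expected energy at least $k^{2s/(1+s)-o(1)}$.*

*(c) For all fixed $k,K$ and $\epsilon>0$, it is SSE-hard to distinguish $\mathcal V_k\ge s^2k$ from $\mathcal N_K\le K^{2s/(1+s)}+\epsilon$.*

Since $\mathcal N_k\ge\mathcal V_k$, taking $s=1/\ln K$ shows that the ratio $e^2\ln^2K/k$ is hard for every $K\ge3$. To guarantee a constant fraction of the $k$-component optimum, an efficient algorithm needs $e^{\Omega(k)}$ orthogonal components, or $e^{\Omega(\sqrt k)}$ general nonnegative ones.

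**Related Work** The ratio $1/2$ for one nonnegative component follows from [3]. For the ONMF *residual*, Charikar and Hu [4] give a constant-factor approximation, and Bhaskara et al. [5] give multiplicative guarantees at fixed $k$. These do not control the captured energy when the residual dominates. Exact optimization of NMF is NP-hard [6], even at rank two [7]. Arora et al. [8] approximate nearly factorable matrices in time exponential in a polynomial of $k$. For sparse PCA, every constant ratio is SSE-hard [9]. We know of no published sharp inapproximability result for the three objectives above.

Our reduction uses symmetrized tensor powers of a graph, following [10, 11]. Raghavendra, Steurer and Tulsiani [11] obtain Gaussian expansion bounds with an additive error, which leaves very small sets uncontrolled. Such sets matter here, because a component may have arbitrarily small support.

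Lemma 2 is a variant of a theorem of Barak et al. [12, Theorem 2.4]. Lemma 3 adapts the tensorization proof of hypercontractivity [13], in the spirit of the invariance principle [14] and global hypercontractivity [15]. Algorithm 3 is standard Gaussian threshold rounding. That technique and the exponent $2\rho/(1+\rho)$ are familiar from unique games [16, 17].

## 2 Algorithms and Guarantees

### 2.1 Overview

Each algorithm samples once from the leading singular subspace, instead of searching a net of it. For signed data the sampled directions are used as they are. For nonnegative data they first pass through an entrywise nonlinearity.

We use exact real arithmetic. Outputs have value in $[0,\Lambda_k]$, so $\mathrm{poly}(k,1/\epsilon)$ repetitions attain $1-\epsilon$ times each stated bound with high probability.

Pad $\mathbf M$ with zero columns so that $n\ge k$. Let $\mathbf V\in\mathbb R^{n\times k}$ contain its leading right singular vectors. Denote the rows of $\mathbf M$ and $\mathbf V$ by $\mathbf m_i$ and $\mathbf v_l$. For $\mathbf M\neq\mathbf 0$, put
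$$\mathbf x_i=\mathbf V^\top\mathbf m_i,\qquad a_i=\frac{|\mathbf x_i|}{\sqrt{\Lambda_k}},\qquad b_l=\frac{|\mathbf v_l|}{\sqrt k},\qquad\theta_{il}=\langle\hat{\mathbf x}_i,\hat{\mathbf v}_l\rangle.$$
A hat denotes the unit direction of a vector, chosen arbitrarily for the zero vector. Then $\mathbf a$ and $\mathbf b$ are unit vectors, and for every $i$,
$$\sum_lb_l^2\theta_{il}^2=\frac1k,\qquad\sum_lM_{il}b_l\theta_{il}=\frac{|\mathbf x_i|}{\sqrt k}.\tag{3}$$

### 2.2 Main Results

**Assignment** The first two algorithms end with the row assignment of [1, Algorithm 3], with empty columns filled in.

**Lemma 1.** *Given unit vectors $\mathbf c_1,\dots,\mathbf c_K\in\mathbb R^n$ with $K\le m$, one can compute in polynomial time $\mathbf W\in\mathcal W_K$ such that*
$$\|\mathbf M^\top\mathbf W\|_F^2\ge\sum_i\max_j\langle\mathbf m_i,\mathbf c_j\rangle_+^2.$$

*Proof.* See Appendix A.1. □

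**Nonnegative PCA** A randomly rotated simplex suffices.

> **Algorithm 1.** Let $\mathbf z_1,\dots,\mathbf z_k$ attain (2). Draw a uniformly random $k\times k$ orthogonal matrix $\mathbf O$. Apply Lemma 1 to $\mathbf c_j=\mathbf V\mathbf O\mathbf z_j$.

**Orthogonal NMF** We use an exponential or linearly continued exponential function $\psi>0$, specified in Appendix A.5.

> **Algorithm 2.** Draw independent standard Gaussians $\mathbf g_1,\dots,\mathbf g_K\in\mathbb R^k$. Let $\mathbf y_j$ have entries $b_l\psi(\langle\hat{\mathbf v}_l,\mathbf g_j\rangle)$. Apply Lemma 1 to $\mathbf c_j=\mathbf y_j/|\mathbf y_j|$.

**General NMF** Supports may now overlap on both sides. Below, $Z$ denotes a standard Gaussian scalar.

> **Algorithm 3** (for large $k$). Choose $t$ with $\mathbb P(Z\ge t)^2=(\ln k)^5/k$. Draw independent standard Gaussians $\mathbf g_1,\dots,\mathbf g_k\in\mathbb R^k$. Set $W_{ij}=a_i\mathbf 1\{\langle\hat{\mathbf x}_i,\mathbf g_j\rangle\ge t\}$ and $H_{lj}=b_l\mathbf 1\{\langle\hat{\mathbf v}_l,\mathbf g_j\rangle\ge t\}$. Return the best nonnegative multiple of $\mathbf W\mathbf H^\top$.

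**Hard Instances** In the hardness arguments, finite sets carry the uniform probability measure $\mu$. Norms and inner products of functions refer to $\mu$. This rescaling does not change the Rayleigh quotients of a square matrix.

**Theorem 4.** *Fix $k$, a rational $r\in(0,1)$, $p\in(1+r^2,2)$ and $\epsilon>0$. For a symmetric stochastic matrix $\mathbf Q$, it is SSE-hard to distinguish the following cases.*

*Yes: there are $k$ nonnegative unit functions $w_j$ with disjoint supports such that $\langle w_j,\mathbf Qw_j\rangle\ge r-\epsilon$.*

*No: every function $f$ satisfies $\|\mathbf Qf\|_2\le\|f\|_p+\epsilon\|f\|_2$.*

The exponent $1+r^2$ is the sharp one for Gaussian noise of correlation $r$. We prove Theorem 4 next, and Theorems 1–3 in Appendices A.4–A.6.

## 3 The Hypercontractive Reduction

A weighted regular graph is a symmetric stochastic matrix $\mathbf G$ with rational entries. A nonempty vertex set $S$ *retains* the fraction $\langle\mathbf 1_S,\mathbf G\mathbf 1_S\rangle/\mu(S)$ of its edges. We use the hypothesis of Raghavendra and Steurer [10] in the form whose negative case covers all sets up to a given size. The following statement is implied by the formulation in [9].

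**Small-Set Expansion Hypothesis.** *For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish graphs in which some set of measure at most $\delta$ retains at least $1-\eta$ from graphs in which every such set retains at most $\eta$.*

Let $\mathcal F_\lambda$ be the span of the mean-zero eigenfunctions of $\mathbf G$ whose eigenvalues have absolute value at least $\lambda$. In the negative case, these functions satisfy a weak moment bound.

**Lemma 2.** *For all $q>2$ and $\lambda,\xi,\beta\in(0,1)$, the following holds for sufficiently small $\eta>0$. Suppose $\mathbf G$ has $N\ge4/\delta$ vertices and every set of measure at most $\delta$ retains at most $\eta$. If $R\ge\beta/\delta$, then every $\phi\in\mathcal F_\lambda$ satisfies*
$$\|\phi\|_q^q\le\xi R^{q/2-1}\|\phi\|_2^q.\tag{4}$$

*Proof.* See Appendix A.2. □

Symmetry turns this weak bound into a sharp one. Let $\mathbf J$ be the averaging operator, and put $\mathbf T_r=(r\mathbf I+(1-r)\mathbf J)^{\otimes R}$. For a space $\mathcal F$ of mean-zero functions, an *$\mathcal F$-polynomial of degree at most $D$* is a linear combination of products $\prod_{i\in I}\phi_i(x_i)$ with $|I|\le D$ and $\phi_i\in\mathcal F$.

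**Lemma 3.** *Let $q>2$, $r^2(q-1)<1$, $D\ge1$ and $\epsilon>0$. There is $\xi>0$ with the following property. If $R\ge2D$ and (4) holds on $\mathcal F$, then every $\mathcal F$-polynomial $h(x_1,\dots,x_R)$ of degree at most $D$ that is symmetric in its variables satisfies*
$$\|\mathbf T_rh\|_q\le(1+\epsilon)\|h\|_2.$$

*Proof.* See Appendix A.3. □

*Proof of Theorem 4.* Put $q=p/(p-1)$, so that $q>2$ and $r^2(q-1)<1$. Choose constants in this order:

1. Set $\lambda=\epsilon/2$, assuming $\epsilon<1$, and take $D\ge1$ with $r^D\le\epsilon/2$.
2. Take $\xi$ from Lemma 3 with error $\epsilon/2$.
3. Take $\beta$ small in terms of $k$ and $\epsilon$.
4. Take $\eta\le\beta$ small enough for Lemma 2.

Start with a hard instance for $\eta$, and replace it by a constant number, at least $k$, of disjoint copies. This divides the size parameter by the number of copies, so we may assume that the new parameter satisfies $\delta\le\beta/(2D)$. The negative case is preserved. In the positive case there are disjoint sets $S_1,\dots,S_k$ of a common measure $\nu\le\delta$, each retaining at least $1-\eta$.

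Call the new graph $\mathbf G$, with vertex set $[N]$. Instances with $N<4/\delta$ have bounded size and can be solved directly.

Set $R=\lceil\beta/\delta\rceil$, so that $R\ge2D$ and $R\delta\le2\beta$. Let $\mathbf P$ average a function on $[N]^R$ over all permutations of its variables. The reduction outputs
$$\mathbf Q=\mathbf T_r\,\mathbf G^{\otimes R}\,\mathbf P.$$
The three factors are symmetric and stochastic, and they commute. Hence $\mathbf Q$ is symmetric and stochastic. Its size is polynomial because $R$ is constant.

*Completeness.* Define
$$(\mathbf A\phi)(x)=R^{-1/2}\sum_{i=1}^R\big(\phi(x_i)-\mathbb E\phi\big).$$
On mean-zero functions $\mathbf A$ is an isometry, and $\mathbf Q\mathbf A=r\mathbf A\mathbf G$. The function $\phi_j=(\mathbf 1_{S_j}-\nu)/\sqrt\nu$ has mean zero and norm at most $1$.

Let $\Omega_j$ consist of the tuples with exactly one coordinate in $S_j$ and none in the other $k-1$ sets. These sets are disjoint, and $\mu(\Omega_j)=R\nu(1-k\nu)^{R-1}$. For $w_j=\mathbf 1_{\Omega_j}/\sqrt{\mu(\Omega_j)}$ we get
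$$\langle w_j,\mathbf A\phi_j\rangle=(1-R\nu)(1-k\nu)^{(R-1)/2}\ge1-4k\beta.$$
Consequently,
$$\|w_j-\mathbf A\phi_j\|_2^2\le8k\beta,\qquad\langle\phi_j,\mathbf G\phi_j\rangle\ge1-\eta-\nu\ge1-2\beta.\tag{5}$$
Since $\mathbf Q$ has norm $1$, we have $\langle w_j,\mathbf Qw_j\rangle\ge r(1-2\beta)-2\sqrt{8k\beta}\ge r-\epsilon$.

*Soundness.* Take an orthonormal eigenbasis of $\mathbf G$ containing the constant function. Products of its elements diagonalize $\mathbf T_r\mathbf G^{\otimes R}$. Let $\boldsymbol\Pi$ project onto the products with at most $D$ nonconstant factors, all of them in $\mathcal F_\lambda$. This projection commutes with all three factors of $\mathbf Q$.

Every other product has eigenvalue at most $\max(r^D,\lambda)$ in absolute value. Thus $\|\mathbf Q-\mathbf Q\boldsymbol\Pi\|_{2\to2}\le\epsilon/2$.

Lemmas 2 and 3 apply to $h=\mathbf G^{\otimes R}\mathbf P\boldsymbol\Pi f$ and give $\|\mathbf Q\boldsymbol\Pi\|_{2\to q}\le1+\epsilon/2$. The operator $\mathbf Q\boldsymbol\Pi$ is self-adjoint, so its $p\to2$ norm obeys the same bound. Therefore
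$$\|\mathbf Qf\|_2\le(1+\epsilon/2)\|f\|_p+(\epsilon/2)\|f\|_2\le\|f\|_p+\epsilon\|f\|_2.\qquad\square$$

## 4 Conclusions

Under the Small-Set Expansion Hypothesis, sampling from the leading singular subspace gives the optimal worst-case ratio for NNPCA at every $k$, and the asymptotically optimal ratio for ONMF and NMF. Allowing time $(mn)^{f(k)}$, for any function $f$, does not improve these ratios. The results concern captured energy, and do not determine the approximability of the residual. The exact ONMF and NMF thresholds for small $k\ge2$ remain open, as does hardness under $\mathrm P\ne\mathrm{NP}$ alone.

# Supplemental Material

## A Proofs

### A.1 Proof of Lemma 1

Assign each row with $\max_j\langle\mathbf m_i,\mathbf c_j\rangle>0$ to a maximizing $j$. For each nonempty class, let $\mathbf w_j$ be the normalized restriction of $\mathbf M\mathbf c_j$ to that class. Summing $|\mathbf M^\top\mathbf w_j|^2\ge\langle\mathbf w_j,\mathbf M\mathbf c_j\rangle^2$ gives the bound.

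While there are fewer than $K$ columns, either some row is unused or some column has at least two positive entries. In the first case, add a coordinate vector. In the second, write that column as $a\mathbf w'+b\mathbf w''$, where $\mathbf w',\mathbf w''$ are nonnegative unit vectors with disjoint supports and $a^2+b^2=1$. By Cauchy–Schwarz, replacing it by $\mathbf w'$ and $\mathbf w''$ does not decrease the value. □

### A.2 Proof of Lemma 2

Assume $\mathcal F_\lambda\ne\{0\}$, and let $f\in\mathcal F_\lambda$ maximize $\kappa=\|f\|_q$ subject to $\|f\|_2=1$. Write $f=\mathbf Gg$ with $g\in\mathcal F_\lambda$. Then $\|g\|_2\le1/\lambda$, and so $\|g\|_q\le\kappa/\lambda$.

Define $\zeta>0$ by $4^q\zeta^{q-2}/\lambda^2=\xi$, and put $t=\zeta\sqrt R$. The set $S=\{|f|>t\}\cup\{|g|>t\}$ has measure at most $2/(\lambda t)^2\le C\delta$, where $C=2/(\lambda^2\zeta^2\beta)$.

Partition $S$ into at most $4C+1$ sets of size at most $\delta N/2$. Lemma 4, applied to unions of two parts, bounds each block of the principal submatrix $\mathbf G_S$. Hence $\|\mathbf G_S\|_{2\to2}\le(4C+1)\sqrt{2\eta}$. Since $\|\mathbf G_S\|_{\infty\to\infty}\le1$, Riesz–Thorin interpolation gives
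$$\|\mathbf G_S\|_{q\to q}\le\big((4C+1)\sqrt{2\eta}\big)^{2/q}\le\lambda/2$$
for $\eta$ small in terms of $q,\lambda,\xi,\beta$.

Let $x$ be uniform, and let $y$ be one step of $\mathbf G$ from $x$. Then $\kappa^q\le\mathbb E\,|f(x)|^{q-1}|g(y)|$. Every pair satisfies at least one of $|f(x)|\le t$, $|g(y)|\le t$, or $x,y\in S$. Hölder's inequality on these three events gives, respectively, the terms in
$$\kappa^q\le\frac{t^{q-2}}{\lambda}+\kappa^{q-1}\Big(\frac{t^{q-2}}{\lambda^2}\Big)^{1/q}+\frac{\kappa^q}{2}.$$
One of the first two terms is at least $\kappa^q/4$. In either case, $\kappa^q\le4^qt^{q-2}/\lambda^2=\xi R^{q/2-1}$. □

### A.3 Proof of Lemma 3

There is $C=C(q,r)$ such that, in every Euclidean space,
$$|a+ry|^q\le|a|^q+qr|a|^{q-2}\langle a,y\rangle+\tfrac q2|a|^{q-2}|y|^2+C|y|^q.\tag{6}$$
Indeed, the second-order Taylor remainder is at most $\frac q2(q-1)r^2(|a|+|y|)^{q-2}|y|^2$. Since $(q-1)r^2<1$, we have $(q-1)r^2(|a|+|y|)^{q-2}\le|a|^{q-2}+C'|y|^{q-2}$ for some $C'=C'(q,r)$.

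Let $Y$ be a vector-valued function with coordinates $Y_\alpha\in\mathcal F$, and put $B=\mathbb E|Y|^2$. Minkowski's inequality gives $\|Y\|_q^2\le\sum_\alpha\|Y_\alpha\|_q^2$, so (4) holds for $Y$ too. Averaging (6) and using convexity of $u\mapsto u^{q/2}$, we obtain
$$\mathbb E|a+rY|^q\le(|a|^2+B)^{q/2}+C\xi R^{q/2-1}B^{q/2}.\tag{7}$$

Now let $h$ be a vector-valued $\mathcal F$-polynomial in $n$ variables. Obtain $h_i$ by applying $r\mathbf I+(1-r)\mathbf J$ in the first $i$ variables, and set
$$\Psi_i(h)=\mathbb E_{x_1,\dots,x_i}\Big(\mathbb E_{x_{i+1},\dots,x_n}|h_i|^2\Big)^{q/2}.$$
Thus $\Psi_0(h)=\|h\|_2^q$, and $\Psi_R(h)=\|\mathbf T_rh\|_q^q$ when $n=R$.

For $0\le d\le D$, let $c_d$ be the supremum of $\Psi_i(h)/\|h\|_2^q$ over all $i$, all Euclidean target spaces, and all nonzero symmetric $h$ of degree at most $d$ in $n=R-D+d$ variables. Clearly $c_0=1$.

Take such an $h$ with $d\ge1$, and let $\Delta_ih=h-\mathbb E_{x_i}h$. Fix $x_1,\dots,x_{i-1}$. Regard $h_{i-1}$ as a function $a+Y(x_i)$, with $\mathbb EY=0$, taking values in the $L^2$ space of the remaining variables. Apply (7) and average over the fixed variables:
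$$\Psi_i(h)\le\Psi_{i-1}(h)+C\xi R^{q/2-1}\Psi_{i-1}(h').\tag{8}$$
Here $h'$ is $\Delta_ih$, regarded as a function of the other $n-1$ variables with values in the $L^2$ space of $x_i$. It is a symmetric $\mathcal F$-polynomial of degree at most $d-1$.

Products over different index sets are orthogonal, so $\sum_i\|\Delta_ih\|_2^2\le d\|h\|_2^2$. By symmetry all $n\ge R/2$ summands are equal. Hence $\|h'\|_2^2\le(2D/R)\|h\|_2^2$. Summing at most $R$ instances of (8) gives
$$c_d\le1+C\xi(2D)^{q/2}c_{d-1}.$$
For small $\xi$, independently of $R$ and $\mathcal F$, this yields $c_D\le(1+\epsilon)^q$. □

### A.4 Proof of Theorem 1

*Algorithm.* The vector $\mathbf O^\top\hat{\mathbf x}_i$ is uniform on the sphere. A standard Gaussian vector has independent length and direction, and its expected squared length is $k$. Therefore
$$\mathbb E\max_j\langle\mathbf x_i,\mathbf O\mathbf z_j\rangle_+^2=|\mathbf x_i|^2\gamma_k/k.$$
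Sum over $i$ and apply Lemma 1.

*Hardness.* Fix a small $\lambda>0$. Use $\mathbf G$, $R$ and $\mathbf A$ from Section 3, with $q=4$, $D=1$, and $\xi$ given by Lemma 5 with error $\lambda$. Output the symmetric rational matrix $\mathbf M=\mathbf A\mathbf G\mathbf A^*$, whose norm is at most $1$.

In the positive case, (5) gives $\langle w_j,\mathbf Mw_j\rangle\ge1-2\beta-2\sqrt{8k\beta}$. So $\mathcal V_k\ge k-\epsilon$ for small $\beta$.

In the negative case, let $\mathbf M_0=\mathbf A\mathbf G\boldsymbol\Pi_\lambda\mathbf A^*$, where $\boldsymbol\Pi_\lambda$ projects onto $\mathcal F_\lambda$. Then $\|\mathbf M-\mathbf M_0\|_{2\to2}\le\lambda$.

Let $w_1,\dots,w_k$ be any nonnegative unit functions with disjoint supports. Choose unit functions $c_j$ with $\|\mathbf M_0w_j\|_2=\langle w_j,\mathbf M_0c_j\rangle$. We can write $\mathbf M_0c_j=\mathbf A\phi_j$ with $\phi_j\in\mathcal F_\lambda$ and $\|\phi_j\|_2\le1$. Cauchy–Schwarz on each support, followed by Lemmas 2 and 5, gives
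$$\sum_j\|\mathbf M_0w_j\|_2^2\le\mathbb E\max_j(\mathbf A\phi_j)_+^2\le\gamma_k+\lambda.$$
Thus $\sqrt{\mathcal V_k}\le\sqrt{\gamma_k+\lambda}+\lambda\sqrt k$, which suffices for small $\lambda$. □

### A.5 Proof of Theorem 2

Fix a row $i$. Let $j$ maximize $\langle\hat{\mathbf x}_i,\mathbf g_j\rangle$, and call the maximum $T$. Given $T$, the component of $\mathbf g_j$ orthogonal to $\hat{\mathbf x}_i$ is still standard Gaussian. Hence $\langle\hat{\mathbf v}_l,\mathbf g_j\rangle$ has the conditional law of
$$Z_{il}=\theta_{il}T+\sqrt{1-\theta_{il}^2}\,Z.$$
Since $\langle\mathbf m_i,\mathbf y_j\rangle\ge0$, Cauchy–Schwarz gives
$$\mathbb E\big[\langle\mathbf m_i,\mathbf c_j\rangle_+^2\mid T\big]\ge\frac{Y_i^2}{D_i},\tag{9}$$
where
$$Y_i=\sum_lM_{il}b_l\,\mathbb E_Z\psi(Z_{il}),\qquad D_i=\sum_lb_l^2\,\mathbb E_Z\big[\psi(Z_{il})^2\big].$$

**Part (a).** For $B\ge3$, let $\psi(x)=e^x$ when $x\le B$, and $\psi(x)=e^B(1+x-B)$ otherwise. This function is convex, $e^B$-Lipschitz and at most $e^x$. In particular $\mathbb E[\psi(Z)^2]\le e^2$. Also $\mathbb E_Z(Z_{il}-Z)^2\le\theta_{il}^2(T^2+1)$. The triangle inequality and (3) give
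$$\sqrt{D_i}\le e+e^B\sqrt{(T^2+1)/k}.$$

Fix $\epsilon>0$. For all sufficiently large $B$ and $T$, we claim that
$$\mathbb E_Z\psi\big(\theta T+\sqrt{1-\theta^2}Z\big)\ge(1-\epsilon)e^{3/2}\theta T\qquad(|\theta|\le1).$$
Put $y=\theta T$. There are three cases.

- If $y\le0$, the claim follows from $\psi>0$.
- If $y\ge3$, Jensen's inequality bounds the left side below by $\psi(y)\ge e^3(y-2)\ge e^{3/2}y$.
- If $0\le y\le3$, the left side tends uniformly to $e^{y+1/2}$ as $B,T\to\infty$, and $e^{y+1/2}\ge\max(1,e^{3/2}y)$.

Because $\mathbf M\ge\mathbf 0$, the claim and (3) yield $Y_i\ge(1-\epsilon)e^{3/2}T|\mathbf x_i|/\sqrt k$. With probability $1-o(1)$ we have $T=(1+o(1))\sqrt{2\ln K}$, and then $D_i\le e^2+o(1)$. Summing (9) over $i$ gives expected value at least
$$(1-\epsilon)^2(2e-o(1))\frac{\ln K}{k}\Lambda_k.$$
Letting $B$ grow sufficiently slowly proves (a).

**Part (b).** Put $L=\ln k$, $s=\sqrt\rho$ and $s'=s-1/L$, which is positive for large $k$. The weights $\omega_{il}=a_iM_{il}b_l$ are nonnegative. By (3),
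$$\sum_{i,l}\omega_{il}\le\sigma_1=1,\qquad\sum_{i,l}\omega_{il}\theta_{il}=\sqrt{\Lambda_k/k}.\tag{10}$$
When $\Lambda_k\ge s^2k$, it follows that
$$\sum_{\theta_{il}\ge s'}\omega_{il}\ge1/L.\tag{11}$$

Set $T_0=\sqrt{2L}-1$, $\tau=sT_0/(1+s^2)$ and $\psi(x)=e^{\tau x}$. With probability $1-o(1)$ we have $T_0\le T\le\sqrt{2L}$. On this event,
$$D_i=e^{2\tau^2}\sum_lb_l^2\,e^{2\tau\theta_{il}T-2\tau^2\theta_{il}^2}\le e^{2\tau^2}(e^2+L^2).$$
Indeed, the exponent in the sum is at most $2$ when $|\theta_{il}|\le1/L$. It is always at most $T^2/2\le L$, and by (3) the remaining indices have total weight at most $L^2/k$.

The function $\tau\theta T_0-\tau^2\theta^2/2$ increases on $[0,1]$. On the same event, therefore,
$$Y_i\ge e^{\tau^2/2+\tau s'T_0-\tau^2s'^2/2}\sum_{l:\theta_{il}\ge s'}M_{il}b_l.$$
By (11) and $|\mathbf a|=1$, the squares of the last sums add up over $i$ to at least $L^{-2}$. Hence (9) gives expected value at least
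$$\Omega(L^{-4})\exp\big(2\tau s'T_0-\tau^2(1+s'^2)\big)=k^{2\rho/(1+\rho)-o(1)}.$$

**Part (c).** Take $\mathbf M=\mathbf Q$ from Theorem 4, with error $\epsilon'<r$. In the positive case, $\mathcal V_k\ge k(r-\epsilon')^2$.

In the negative case, let $w_1,\dots,w_K$ be unit functions with disjoint supports of measures $\mu_j$. By Hölder's inequality and concavity,
$$\sum_j\|w_j\|_p^2\le\sum_j\mu_j^{2/p-1}\le K^{2-2/p}.$$
So $\sqrt{\mathcal V_K}\le K^{1-1/p}+\epsilon'\sqrt K$. Choose $r$ slightly above $\sqrt\rho$, then $p$ slightly above $1+r^2$, and finally $\epsilon'$ small. □

### A.6 Proof of Theorem 3

**Parts (a) and (b).** Put $L=\ln k$ and $u=\mathbb P(Z\ge t)$. Then $ku^2=L^5$ and $t^2=(1+o(1))L$. The matrix $\mathbf X=\mathbf W\mathbf H^\top$ has entries $a_ib_lN_{il}$, where $N_{il}$ is binomial with parameters $k$ and $\Gamma(\theta_{il})$, in the notation of Lemma 6.

If $\theta_{il}\le L^{-2}$, that lemma gives $\mathbb EN_{il}^2\le(1+o(1))k^2u^4$. By (3), the other pairs have total weight at most $L^4/k$ under $a_i^2b_l^2$. For them $\Gamma\le u$, so $\mathbb EN_{il}^2\le2k^2u^2$. Their contribution is at most $2k^2u^4/L$. Hence
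$$\mathbb E\|\mathbf X\|_F^2\le(1+o(1))k^2u^4.$$

Let $F(\theta)=\exp(t^2\theta/(1+\theta))$. Lemma 6 also gives $\mathbb E\langle\mathbf M,\mathbf X\rangle\ge ku^2\sum_{\theta_{il}>0}\omega_{il}F(\theta_{il})$. The best multiple of $\mathbf X$ captures $\langle\mathbf M,\mathbf X\rangle^2/\|\mathbf X\|_F^2$, read as $0$ if $\mathbf X=\mathbf 0$. By Cauchy–Schwarz, its expectation is at least
$$(1-o(1))\Big(\sum_{\theta_{il}>0}\omega_{il}F(\theta_{il})\Big)^2.\tag{12}$$

Uniformly on $[0,1]$ we have $F(\theta)\ge(e-o(1))t^2\theta$. This follows from $e^y\ge ey$ when $\theta\le1/t$, and from $F(\theta)\ge e^{t/2}$ otherwise. Now (10) and (12) give (a), while (11) and (12) give (b).

**Part (c).** Take $\mathbf M=\mathbf Q^2$, with $\mathbf Q$ from Theorem 4 and error $\epsilon'<r$. In the positive case, $\|\mathbf Mw_j\|_2\ge\|\mathbf Qw_j\|_2^2\ge(r-\epsilon')^2$. Thus $\mathcal V_k\ge k(r-\epsilon')^4$.

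In the negative case, write a nonnegative factorization as $\mathbf X=\frac1m\sum_{j\le K}f_jh_j^\top$. Then $\langle\mathbf M,\mathbf X\rangle=\sum_j\langle\mathbf Qf_j,\mathbf Qh_j\rangle$, and $\|\mathbf X\|_F$ is the $L^2$ norm of $\sum_jf_j(x)h_j(y)$.

Put $A_j=\|f_j\|_1\|h_j\|_1$ and $B_j=\|f_j\|_2\|h_j\|_2$. Nonnegativity implies
$$\sum_jA_j\le\|\mathbf X\|_F,\qquad\sum_jB_j^2\le\|\mathbf X\|_F^2.$$
In particular, $\sum_jB_j\le\sqrt K\|\mathbf X\|_F$.

With $\chi=2-2/p$ we have $\|f\|_p\le\|f\|_1^{1-\chi}\|f\|_2^\chi$. Theorem 4 and Hölder's inequality give
$$\langle\mathbf M,\mathbf X\rangle\le\sum_j\big(A_j^{1-\chi}B_j^\chi+3\epsilon'B_j\big)\le\big(K^{\chi/2}+3\epsilon'\sqrt K\big)\|\mathbf X\|_F.$$
The captured energy $2\langle\mathbf M,\mathbf X\rangle-\|\mathbf X\|_F^2$ is therefore at most $(K^{\chi/2}+3\epsilon'\sqrt K)^2$. Choose $r$ slightly above $\sqrt s$, then $p$ slightly above $1+r^2$, and finally $\epsilon'$ small. □

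## B Auxiliary Technical Results

**Lemma 4** (local Cheeger inequality). *If every nonempty subset of $S$ retains at most $\eta\le1$, then $\|\mathbf G_S\|_{2\to2}\le\sqrt{2\eta}$.*

*Proof.* It suffices to bound $c=\langle g,\mathbf Gg\rangle$ for unit functions $g\ge0$ supported on $S$. Let $(x,y)$ be a random edge. Integration over the level sets of $g^2$, followed by Cauchy–Schwarz, gives
$$2(1-\eta)\le\mathbb E|g(x)^2-g(y)^2|\le\sqrt{(2-2c)(2+2c)}.$$
Hence $c^2\le2\eta$. □

**Lemma 5.** *For every $k$ and $\epsilon>0$ there is $\xi>0$ such that, for every $R$, all mean-zero functions $\phi_1,\dots,\phi_k$ with $\|\phi_j\|_2\le1$ and $\|\phi_j\|_4^4\le\xi R$ satisfy*
$$\mathbb E\max_j(\mathbf A\phi_j)_+^2\le\gamma_k+\epsilon.$$

*Proof.* Otherwise, take counterexamples with $\xi\to0$, and pass to a subsequence along which the covariance matrices converge. The vector $(\mathbf A\phi_j)_j$ is a sum of independent centered vectors whose fourth moments total at most $k^2\xi$. By Lyapunov's central limit theorem, it converges in law to $(\langle\mathbf z_j,\mathbf g\rangle)_j$ for some $\mathbf z_j\in\mathbb R^k$ with $|\mathbf z_j|\le1$.

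Since $\mathbb E(\mathbf A\phi_j)^4\le3+\xi$, the expectations in the statement converge as well. Lengthening each $\mathbf z_j$ to a unit vector cannot decrease $\langle\mathbf z_j,\mathbf g\rangle_+$. The limit is thus at most $\gamma_k$, a contradiction. □

**Lemma 6.** *Let $t\ge1$ and $u=\mathbb P(Z\ge t)$. Let $\Gamma(\theta)$ be the probability that two standard Gaussians of correlation $\theta$ are both at least $t$. Then $\Gamma$ is nondecreasing, and*
$$\Gamma(\theta)\ge u^2e^{t^2\theta/(1+\theta)}\quad(0\le\theta\le1),\qquad\Gamma(\theta)\le u^2\big(1+O(t^2\theta)\big)\quad\Big(0\le\theta\le\frac1{2t^2}\Big).$$

*Proof.* We have $\Gamma(0)=u^2$, and Plackett's identity [18] states that
$$\Gamma'(\theta)=\frac{e^{-t^2/(1+\theta)}}{2\pi\sqrt{1-\theta^2}}.$$
The tail bound $u^2t^2\le e^{-t^2}/(2\pi)$ shows that this dominates the derivative of $u^2e^{t^2\theta/(1+\theta)}$ on $[0,1)$. This proves the first inequality. The reverse tail bound $e^{-t^2}=O(u^2t^2)$ gives $\Gamma'=O(u^2t^2)$ on $[0,1/(2t^2)]$, which proves the second. □
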